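# Comparing two samples contaminated by different noises

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many observations are needed to decide whether two samples, possibly paired, had the same distribution before being contaminated by two known additive noises. The latent variables range over an interval of length $k$, and the observed laws lie at a fixed total variation distance from the null hypothesis. With identical noises the answer is of order $k^{2/3}$, as it is without noise. We prove that with different noises exactly two orders occur, $k^{2/3}$ and $k/\log k$, and that the zeros of the characteristic functions decide between them. The result covers all integer valued or absolutely continuous noises with a finite mean and isolated zeros, and any fixed number of samples. For instance, two uniform noises give $k^{2/3}$ if one width is a multiple of the other, and $k/\log k$ otherwise. A test of optimal order is constructed in each case.

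**Keywords:** contaminated data; minimax sample size; two sample test; zeros of characteristic functions

## 1 Introduction

Pommeret (2011, 2013) studied the two-sample problem in the model

$$X=Y+Z,\qquad U=V+W, \tag{1}$$

where the noise $Z$ is independent of $Y$ and the noise $W$ is independent of $V$. Only $X$ and $U$ are observed, and the hypothesis $H_0$ states that the laws $P$ and $Q$ of $Y$ and $V$ are equal. He proposed a data driven smooth test built on the moments of the noises. He could compare its power with that of another procedure only for identically distributed noises, since classical tests then apply directly to $X$ and $U$. This leaves open a basic question about (1): does a difference between the two noises make the problem harder?

We suppose that the laws $\mu$ and $\nu$ of the noises are known. We measure an alternative by the distance from the observed laws to the null hypothesis,

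$$\Delta(P,Q)=\inf_{R\geq 0}\big\{\|(P-R)*\mu\|+\|(Q-R)*\nu\|\big\},$$

where $\|\cdot\|$ is the $L^1$ norm and $R$ runs over finite positive measures. Let $N(k,\varepsilon)$ be the sample size that a single test needs to detect all alternatives on $[0,k]$ with $\Delta\geq\varepsilon$. For continuous data, a change of scale turns this into the problem on $[0,1]$ with noises of size $1/k$.

Our main result, Theorem 1, is that for each small fixed $\varepsilon$, as $k\to\infty$,

$$N(k,\varepsilon)\asymp k^{2/3}\qquad\text{or}\qquad N(k,\varepsilon)\asymp \frac{k}{\log k}.$$

The first case occurs if and only if the zeros of the two characteristic functions satisfy a condition that we call compatibility. It is then optimal in order to add to each sample a copy of the other noise and to apply a classical test. In the second case this method fails. No test then gains more than a logarithmic factor over estimating the two observed densities, although the same alternatives would be detected with $O(k^{2/3})$ observations if both samples carried the noise $Z$, or both the noise $W$.

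The following situations, treated in Section 4, show the scope of the result.

- *Gaussian, Laplace or Poisson errors.* If one characteristic function never vanishes, the order is $k^{2/3}$, whatever the other noise.
- *Uniform errors.* Widths 2 and 4 give $k^{2/3}$, while widths 2 and 3 give $k/\log k$.
- *One instrument at two precisions.* If a continuous $Z$ has a characteristic function with a real zero and $W$ is distributed as $cZ$, the order is $k/\log k$ for all but countably many $c>0$.
- *Three samples.* There are three noises for which each pairwise comparison has order $k^{2/3}$, while the joint comparison has order $k/\log k$.

Other tests for (1) are given by Lee et al. (2020) and Adusumilli et al. (2020). Adding noise to one sample before comparing is a known device; see Farahi and Vashistha (2026) for a recent discussion. Minimax results for testing under additive noise concern mostly one sample and smooth alternatives, as in Butucea (2007). The role of zeros in density estimation is studied by Belomestny and Goldenshluger (2021). Goldenshluger et al. (2015) test convex hypotheses on one law seen through several known channels.

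The closest results come from testing on large alphabets. Without noise the order $k^{2/3}$ is known (Batu et al., 2013; Valiant, 2011; Chan et al., 2014). Aliakbarpour et al. (2019b) showed that it persists when one law is mixed with a noise law that can be sampled, and that a completely unknown mixing noise forces order $k/\log k$. In our setting both noises are entirely known.

We borrow two ideas from this literature. The priors of Lemma 3 are essentially those of Wu and Yang (2019), in the form used by Aliakbarpour et al. (2019a) to test whether all probabilities exceed a threshold. The use of Chebyshev polynomials in Lemma 1 follows Valiant and Valiant (2017) and Wu and Yang (2019). To our knowledge, the dichotomy and its criterion are new.

Section 2 describes the two tests. Section 3 states the criterion and proves the dichotomy. Section 4 applies it to usual noises, Section 5 works out an elementary example, and Section 6 is a discussion.

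## 2 Statistical method

The proofs are no longer for $r\geq2$ samples, so we treat this case. Let $\mathbb G$ be $\mathbb Z$ or $\mathbb R$, with counting or Lebesgue measure $dx$. All intervals are intersected with $\mathbb G$. We write $\|\cdot\|$ for the total mass norm of a signed measure, which is the $L^1$ norm for a density.

Sample $i$ consists of $n$ independent observations with law $F_i=P_i*\mu_i$, where $\mu_i$ is the known law of a noise $Z_i$. We test $H_0:P_1=\dots=P_r$. Let $A_i$ be the set of real zeros of the characteristic function $\varphi_i$ of $Z_i$, frequencies being taken modulo $2\pi$ when $\mathbb G=\mathbb Z$. This set is symmetric and does not contain $0$. We assume:

**(A1)** Each $\mu_i$ has a density with respect to $dx$, and $b=\sum_i\mathbb E|Z_i|<\infty$.

**(A2)** Each $A_i$ has finitely many points in every bounded set.

Condition (A2) holds if the noises have an exponential moment, because $\varphi_i$ is then analytic. By quasi-analyticity it also holds if their moments satisfy Carleman's condition, in which case knowing the moments is the same as knowing the laws.

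For finite signed measures $G=(G_1,\dots,G_r)$ put

$$d(G)=\inf_{R\geq0}\sum_{i=1}^r\|G_i-R*\mu_i\|,\qquad \Delta=d(F_1,\dots,F_r).$$

The functional $d$ is positively homogeneous, subadditive and bounded by $\sum_i\|G_i\|$. Hence it is 1-Lipschitz for this norm. Restricting $R$ to probability laws would change $\Delta$ by a factor of at most 2.

We define $N(k,\varepsilon)$ as the least $n$ for which some randomized test has the following two properties:

- it rejects with probability at most $1/3$ whenever $H_0$ holds;
- it rejects with probability at least $2/3$ whenever the $P_i$ are carried by $[0,k]$ and $\Delta\geq\varepsilon$.

Our lower bounds only use null laws carried by $[0,k]$. Constants may depend on $\varepsilon$ and on the noises, but never on $k$ or on the $P_i$.

**Remark 1.** The quantity $\Delta$ says whether an alternative can be detected by someone who knows it. Such a person needs at least $c/\Delta$ observations. Conversely, the Hahn–Banach theorem gives functions $|f_i|\leq1$ such that $\sum_i\int f_i\,dF_i$ equals $\Delta$ at this alternative and is nonpositive under $H_0$, so $C/\Delta^2$ observations suffice. The growth of $N(k,\varepsilon)$ with $k$ is thus the price of an omnibus test. The latent distance $\|P-Q\|$ lacks this property, since it can equal 2 while $\Delta=O(1/k)$, even for identical noises.

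**Remark 2.** We take the samples to be independent. For paired data with arbitrary dependence, split the subjects into $r$ groups and keep coordinate $i$ in group $i$. This produces independent samples, and independence is itself one possible pairing. All orders below therefore hold for paired samples too.

We use two scales. A *block* is an interval of large integer length $L$, and we put

$$\beta(L)=\sum_i\mathbb E\min(1,|Z_i|/L),$$

which tends to 0 as $L\to\infty$. A *cell* is a point if $\mathbb G=\mathbb Z$, and an interval of small length $h$, with $1/h$ an integer, if $\mathbb G=\mathbb R$. A bar denotes averaging over the cells of a partition. It has no effect on $\mathbb Z$. On $\mathbb R$, if $G=\sigma*f$ with $f\in L^1$, then

$$\|\bar G-G\|\leq\frac1h\int_{-h}^h\|G(\cdot-t)-G\|\,dt\leq2\|\sigma\|\sup_{|t|\leq h}\|f(\cdot-t)-f\|. \tag{2}$$

This tends to 0 with $h$, uniformly over bounded $\sigma$.

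### 2.1 Matching the noises

Add independent copies of $Z_j$ to sample $i$ and independent copies of $Z_i$ to sample $j$. Under $H_0$ the two resulting samples have the same law. The largest distance between such matched laws is

$$\rho=\max_{i,j}\|(P_i-P_j)*\mu_i*\mu_j\|.$$

Writing $P_i-P_j=(P_i-R)-(P_j-R)$ shows that $\rho\leq\Delta$.

We use the following result of Chan et al. (2014). For two unknown laws $p,q$ on $J$ points and each small fixed $\eta>0$, the sample size needed to distinguish $p=q$ from $\|p-q\|\geq\eta$, with errors at most $1/3$, is of exact order $J^{2/3}$.

**Proposition 1.** *Assume (A1). For each $\varepsilon'>0$, $O(k^{2/3})$ observations distinguish $H_0$ from the alternatives on $[0,k]$ with $\rho\geq\varepsilon'$. Moreover $N(k,\varepsilon)\geq ck^{2/3}$ for each small $\varepsilon$ and large $k$.*

**Proof.** Cover $[-L,k+L]$ by $O(k)$ cells and treat the rest of $\mathbb G$ as one more class. By (2), for $L$ large and $h$ small, grouping the matched samples into these classes reduces their distance by at most $\varepsilon'/2$. Apply the test of Chan et al. to each pair $(i,j)$. A majority vote over a bounded number of repetitions makes the total error at most $1/3$.

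For the lower bound, take $\beta(L)\leq1/4$ and $J=\lfloor k/L\rfloor$. Given laws $p,q$ on $J$ points, spread each point uniformly over its own block. Let $P_1$ be obtained in this way from $p$, and $P_2=\dots=P_r$ from $q$. Convolution with $\mu_1*\mu_2$ changes the uniform law of a block by at most $2\beta(L)$ in norm. Hence $\Delta\geq\rho\geq\|p-q\|/2$. The contaminated samples can be simulated from at most $rn$ observations of each of $p$ and $q$, so the lower bound of Chan et al. applies. ∎

### 2.2 Estimating the distance to the null hypothesis

The second test estimates $\Delta$ block by block. With $k/\log k$ observations a typical block is empty. We compensate by reweighting the blocks that contain more than $s$ observations.

**Lemma 1.** *For all integers $s,D\geq1$ there is a function $w$ on the nonnegative integers such that $w(t)=0$ for $t\leq s$ and*

$$\sup_t|w(t)-t|\leq B:=(6sD)^s6^{sD},\qquad \sup_{\lambda\geq0}|\mathbb Ew(K_\lambda)-\lambda|\leq\frac{C_s}{D},$$

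*where $K_\lambda$ is Poisson with mean $\lambda$ and $C_s$ depends only on $s$.*

**Proof.** Let $T_D$ be the Chebyshev polynomial and $g(y)=(1-T_D(1-2y))/(2D^2y)$. Then $g(\sin^2x)=\sin^2(Dx)/(D\sin x)^2$. Thus $g(0)=1$, and $0\leq g(y)\leq\min(1,1/(D^2y))$ on $[0,1]$.

All roots of $T_D(1-2y)$ are positive, so the absolute values of its coefficients sum to $T_D(3)\leq6^D$. The corresponding sum is therefore at most $6^D$ for $g$, and at most $6^{sD}$ for $G=1-(1-g)^s$. Put $\Lambda=6sD$ and

$$H(\lambda)=\lambda\,G(\lambda/\Lambda)\sum_{l<s}\frac{\lambda^l}{l!}=\sum_tH_t\lambda^t,\qquad w(t)=t-t!\,H_t.$$

Since $H(\lambda)=\lambda e^\lambda+O(\lambda^{s+1})$ at 0, we have $w(t)=0$ for $t\leq s$. The degree of $H$ is at most $sD$. For $t\leq sD$ we have $|H_t|\leq6^{sD}\Lambda^{s-t}$ and $t!\leq\Lambda^t$, which gives the first bound.

Next, $\lambda-\mathbb Ew(K_\lambda)=e^{-\lambda}H(\lambda)$. If $\lambda\leq\Lambda$, the modulus of this term is at most $s\lambda g(\lambda/\Lambda)\leq6s^2/D$. If $\lambda=\Lambda u$ with $u\geq1$, it is at most

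$$C_se^{-\lambda/2}(6u)^{sD}=C_s(6ue^{-3u})^{sD}\leq C_s3^{-D}.\qquad∎$$

**Proposition 2.** *Assume (A1). For every $\varepsilon>0$, $N(k,\varepsilon)=O(k/\log k)$.*

**Proof.** Choose $L$ with $\beta(L)\leq\varepsilon/160$. By (2), choose $h$ so that $\sum_i\|\bar F_i-F_i\|\leq\varepsilon/8$ for all latent laws. Draw $\omega$ uniformly in $[0,L)$ and divide the blocks $I_j=\omega+[jL,(j+1)L)$ into cells. Summing over the $J=O(k)$ blocks that meet $[-L,k+L]$, put

$$\Theta=\sum_jd(\bar F_11_{I_j},\dots,\bar F_r1_{I_j}).$$

Under an alternative, the total mass of the $F_i$ outside these blocks is at most $\beta(L)$. Subadditivity then gives $\Theta\geq\Delta-\beta(L)-\varepsilon/8\geq3\varepsilon/4$.

Under $H_0$, with common law $R$, use the measure $R1_{I_j}$ in the $j$th infimum. For $Y$ with law $R$ this gives

$$\Theta\leq\frac\varepsilon8+2\sum_i\mathbb P(Y\text{ and }Y+Z_i\text{ lie in different blocks}\mid\omega).$$

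The last term has expectation $2\beta(L)$. By Markov's inequality, $\Theta\leq\varepsilon/4$ with probability at least $9/10$.

We now estimate $\Theta$, given $\omega$. Use an independent Poisson number of observations, with mean $n$, from each sample. With probability tending to 1 none of these numbers exceeds $2n$.

Let $K_j$ be the pooled count in $I_j$. It is Poisson with mean $nm_j$, where $m_j=\sum_iF_i(I_j)$ and $\sum_jm_j\leq r$. Label each observation in $I_j$ by its sample and its cell. There is a fixed number $q$ of possible labels. Given $K_j$, the labels are independent with a common law $\pi_j$, and different blocks are independent. By homogeneity,

$$\Theta=\sum_jm_j\Phi(\pi_j),$$

where $\Phi(\pi)$ is the value of $d$ at the piecewise constant densities with cell masses $\pi$. The function $\Phi$ is known, 1-Lipschitz, and takes values in $[0,1]$.

Fix $s$ with $r\sqrt{q/s}\leq\varepsilon/16$. If $K_j>s$, form at random $\lfloor K_j/s\rfloor$ disjoint groups of $s$ labels. Evaluate $\Phi$ at the empirical law of each group and let $\widehat\Phi_j$ be the average. Put $\widehat\Phi_j=0$ if $K_j\leq s$. Given $K_j>s$, the mean $\Phi_j^*$ of $\widehat\Phi_j$ does not depend on $K_j$ and satisfies $|\Phi_j^*-\Phi(\pi_j)|\leq\sqrt{q/s}$. The conditional variance is at most $2s/K_j$. The test statistic is

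$$\widehat\Theta=\frac1n\sum_jw(K_j)\widehat\Phi_j,$$

with $w$ given by Lemma 1 for $D=\lfloor\log k/(8s\log6)\rfloor$. Since $w$ vanishes up to $s$,

$$|\mathbb E\widehat\Theta-\Theta|\leq\frac\varepsilon{16}+\frac{C_sJ}{nD}.$$

This is at most $\varepsilon/8$ for $n=\lceil Ck/\log k\rceil$ with $C$ large. Conditioning on $K_j$ also gives

$$\operatorname{Var}\big(w(K_j)\widehat\Phi_j\big)\leq2s\,\mathbb E\Big(\frac{w(K_j)^2}{K_j}1_{K_j>s}\Big)+\operatorname{Var}w(K_j)\leq(4s+2)nm_j+6B^2.$$

As $B^2=O(k^{1/4}(\log k)^{2s})$, the variance of $\widehat\Theta$ tends to 0 uniformly. The test that rejects when $\widehat\Theta>\varepsilon/2$ therefore has errors at most $1/10+o(1)$. ∎

## 3 Optimal sample size

For a symmetric set $E$ of frequencies, let $\mathcal T(E)$ be the space of real trigonometric polynomials on $\mathbb G$ with frequencies in $E$, with $\mathcal T(\emptyset)=\{0\}$. The elements of $\mathcal T(A_i)$ are oscillations erased by noise $i$: they satisfy $a*\mu_i=0$. Write $A=\bigcap_iA_i$.

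**Definition.** The noises are *compatible* if, for all $a_1\in\mathcal T(A_1),\dots,a_r\in\mathcal T(A_r)$ and all $\eta>0$, there is $c\in\mathcal T(A)$ such that

$$c\geq\min(a_1,\dots,a_r)-\eta\quad\text{on }\mathbb G. \tag{3}$$

This property depends only on the sets $A_i$. The multiplicities of the zeros and the smoothness of the noises play no role.

**Theorem 1.** *Assume (A1) and (A2). There is $\varepsilon_0>0$, depending only on the noises, such that for each fixed $0<\varepsilon\leq\varepsilon_0$, as $k\to\infty$,*

$$N(k,\varepsilon)\asymp\begin{cases}k^{2/3}&\text{if the noises are compatible,}\\[2pt] k/\log k&\text{otherwise.}\end{cases}$$

*These orders are attained by the tests of Sections 2.1 and 2.2 respectively.*

The first case follows from Propositions 1 and 3, and the second from Propositions 2 and 4.

### 3.1 The case where the noises are compatible

**Proposition 3.** *Assume (A1), (A2) and compatibility. For each $\varepsilon>0$ there is $\varepsilon'>0$ such that, for all laws $P_1,\dots,P_r$ on $\mathbb G$, $\rho<\varepsilon'$ implies $\Delta<\varepsilon$.*

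**Proof.** We first construct a signed function that nearly explains all the samples. We then use (3) to make it nearly positive.

*Step 1: localization in frequency.* On $\mathbb R$, let $\kappa$ be a Fejér density such that $\sum_i\|\kappa*\mu_i-\mu_i\|\leq\varepsilon/4$. On $\mathbb Z$, let $\kappa$ be the unit mass at 0. In both cases the Fourier transform $\widehat\kappa$ has compact support. Put $p_i=P_i*\kappa$ and

$$E=\operatorname{supp}\widehat\kappa\cap\bigcup_iA_i,$$

which is finite by (A2).

Let $\psi$ be a real even Schwartz function whose Fourier transform equals 1 near 0 and vanishes outside $[-1,1]$. For $x\in\mathbb G$ and $\alpha\in E$ put

$$\psi^L(x)=L^{-1}\psi(x/L),\qquad\psi_\alpha(x)=e^{\mathrm i\alpha x}\psi^L(x).$$

The transform of $\psi_\alpha$ equals 1 near $\alpha$ and vanishes at distance more than $1/L$ from $\alpha$. On $\mathbb Z$ this follows from Poisson summation. Moreover, with $C_0$ independent of $L$,

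$$\|\psi^L\|\leq C_0,\qquad\|\psi^L(\cdot-z)-\psi^L\|\leq C_0|z|/L. \tag{4}$$

We take $L$ so large that the intervals $[\alpha-1/L,\alpha+1/L]$, $\alpha\in E$, are disjoint.

Wiener's division lemma (see Rudin, 1962) states that if $f,g\in L^1$, and $\widehat g$ has a compact support on which $\widehat f$ does not vanish, then $g=g'*f$ for some $g'\in L^1$. With $f=\mu_i*\mu_j$, it applies to $g=\kappa-\sum_{\alpha\in E}\kappa*\psi_\alpha$. It also applies to $g=\kappa*\psi_\alpha$ when $\alpha\notin A_i\cup A_j$. Hence, with constants $C_L$ that depend on $L$,

$$\Big\|(p_i-p_j)-\sum_{\alpha\in E}(p_i-p_j)*\psi_\alpha\Big\|\leq C_L\rho, \tag{5}$$

$$\|(p_i-p_j)*\psi_\alpha\|\leq C_L\rho\qquad\text{for }\alpha\in E\setminus(A_i\cup A_j). \tag{6}$$

*Step 2: a signed solution.* For $\alpha\in E\setminus A$ choose an index $j(\alpha)=j(-\alpha)$ with $\alpha\notin A_{j(\alpha)}$. For $\alpha\in E\cap A$ put $j(\alpha)=1$. Define the real functions

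$$\tilde a_i=\sum_{\alpha\in E\cap A_i}(p_i-p_{j(\alpha)})*\psi_\alpha,\qquad\sigma=p_1-\sum_{\alpha\in E}(p_1-p_{j(\alpha)})*\psi_\alpha,$$

and $e_i=p_i-\tilde a_i-\sigma$. Then

$$e_i=(p_i-p_1)-\sum_{\alpha\in E}(p_i-p_1)*\psi_\alpha+\sum_{\alpha\in E\setminus A_i}(p_i-p_{j(\alpha)})*\psi_\alpha,$$

so $\|e_i\|\leq C_L\rho$ by (5) and (6). Since every $p_i$ is nonnegative,

$$\sigma\geq-\min_i\tilde a_i-\sum_i|e_i|. \tag{7}$$

We can write $\tilde a_i(x)=\sum_{\alpha\in E\cap A_i}u_{i\alpha}(x)e^{\mathrm i\alpha x}$, where $u_{i\alpha}$ is the convolution of $\psi^L$ with a function of norm at most 2. Freezing these amplitudes at a point $y$ gives

$$a_i^y(x)=\sum_{\alpha\in E\cap A_i}u_{i\alpha}(y)e^{\mathrm i\alpha x}.$$

Thus $\tilde a_i(x)=a_i^x(x)$. The vector $a^y=(a_1^y,\dots,a_r^y)$ belongs to the finite dimensional space $\mathcal E=\prod_i\mathcal T(E\cap A_i)$, which we equip with the norm $|a|=\max_i\sup_x|a_i(x)|$. By (4), with $C_1$ independent of $L$,

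$$\int|a^y|\,dy\leq C_1,\qquad\int|a^{y-z}-a^y|\,dy\leq C_1|z|/L. \tag{8}$$

*Step 3: restoring positivity.* Fix $\eta>0$. There are a finite symmetric set $E'\subset A$ and a Lipschitz map $c:\mathcal E\to\mathcal T(E')$, neither depending on $L$, such that $c(0)=0$ and

$$c(a)\geq\min_ia_i-\eta|a|\quad\text{on }\mathbb G. \tag{9}$$

To see this, take a finite $\eta/4$-net $(a^{(l)})$ of the unit sphere of $\mathcal E$. By (3), choose $c^{(l)}\in\mathcal T(A)$ with $c^{(l)}\geq\min_ia_i^{(l)}-\eta/2$. For $a$ on the sphere, let $c(a)$ be the average of the $c^{(l)}$ with weights proportional to $(\eta/2-|a-a^{(l)}|)^+$. Then extend $c$ by positive homogeneity.

Put $\tilde c(x)=c(a^x)(x)$ and $R=(\sigma+\tilde c)^+$. By (7), (8) and (9),

$$\|R-\sigma-\tilde c\|\leq\eta C_1+rC_L\rho.$$

It remains to check that $\mu_i$ nearly erases $\tilde a_i$ and $\tilde c$. For $\alpha\in A_i$ and $u\in L^1$,

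$$\big((ue^{\mathrm i\alpha\cdot})*\mu_i\big)(x)=e^{\mathrm i\alpha x}\int\big(u(x-z)-u(x)\big)e^{-\mathrm i\alpha z}\mu_i(dz).$$

Both $\tilde a_i$ and $\tilde c$ are finite sums of terms $ue^{\mathrm i\alpha\cdot}$ with $\alpha\in A_i$. By (8) and the Lipschitz property of $c$, their amplitudes satisfy $\|u(\cdot-z)-u\|\leq C_\eta|z|/L$, where $C_\eta$ does not depend on $L$. After enlarging $C_\eta$, we obtain $\|(\tilde a_i-\tilde c)*\mu_i\|\leq C_\eta/L$.

Since $p_i-\sigma-\tilde c=\tilde a_i-\tilde c+e_i$, we conclude that

$$\Delta\leq\sum_i\|(P_i-R)*\mu_i\|\leq\frac\varepsilon4+r\Big(\eta C_1+\frac{C_\eta}L+(r+1)C_L\rho\Big).$$

Choose first $\eta$ small, then $L$ large, and finally $\varepsilon'$ small. ∎

### 3.2 The case where the noises are not compatible

We use standard facts about almost periodic functions, the uniform limits of trigonometric polynomials. They are stable under products and finite minima, and each has a mean value, denoted by $\mathcal M$. Put $K\star g(x)=\mathcal M_y[K(x-y)g(y)]$. By the Bochner–Fejér theorem, each almost periodic $g$ is a uniform limit of functions $K\star g$, where $K$ is a nonnegative trigonometric polynomial.

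**Lemma 2.** *Suppose that the noises are not compatible. There are $a_i\in\mathcal T(A_i)$ with $|a_i|\leq1/2$, and real trigonometric polynomials $f_i$ with $|f_i|\leq1$, such that the functions*

$$m=\min_ia_i,\qquad v_i(y)=\mathbb Ef_i(y+Z_i),\qquad v=\sum_iv_i$$

*satisfy $v\geq0$, $\mathcal M[v_ia_i]=0$ for all $i$, and $\gamma:=\mathcal M[vm]\in(0,1]$.*

**Proof.** Take $a_i$ for which (3) fails for some $\eta$, scaled by a common factor so that $|a_i|\leq1/2$. Then $m$ lies outside the uniform closure of the convex cone

$$\{c-g:\ c\in\mathcal T(A),\ g\geq0\text{ almost periodic}\}.$$

The Hahn–Banach theorem gives a continuous linear functional $\ell$ that is nonpositive on this cone and has $\ell(m)>0$. It is thus a positive functional vanishing on $\mathcal T(A)$.

Choose a nonnegative trigonometric polynomial $K$ with $\ell(K\star m)>0$, and put $v(y)=\ell(K(\cdot-y))$. This is a nonnegative trigonometric polynomial, and $\mathcal M[vg]=\ell(K\star g)$ for every almost periodic $g$. Hence $\mathcal M[vm]>0$, and $v$ has no frequency in $A$.

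Assign each pair $\pm\lambda$ of frequencies of $v$ to an index $i$ with $\lambda\notin A_i$. This decomposes $v$ as $\sum_iv_i$ with $\mathcal M[v_ia_i]=0$. Dividing the coefficient of $e^{\mathrm i\lambda x}$ in $v_i$ by $\varphi_i(\lambda)$ gives $f_i$. Finally, multiply all the $f_i$ by a small positive constant. ∎

**Lemma 3.** *For each integer $D\geq2$ there are probability laws $\Pi_0$ on $[1,D^2]$ and $\Pi_1$ on $\{0\}\cup[1,D^2]$ with the same first $D$ moments, with mean in $[1,3/2]$, and with $\Pi_1(\{0\})\geq1/20$.*

**Proof.** By Chebyshev's formula (Timan, 1963, Section 2.11), the error of best uniform approximation of $1/t$ on $[1,D^2]$ by polynomials of degree at most $D-1$ is

$$\xi=\frac{1-D^{-2}}2\Big(\frac{D-1}{D+1}\Big)^{D-1}\geq\frac38e^{-2}>\frac1{20}.$$

By duality there is a signed measure $\tau$ of norm 1 on $[1,D^2]$ that annihilates these polynomials and satisfies $\int t^{-1}\tau(dt)=\xi$. Put $\zeta(dt)=t^{-1}\tau(dt)$ and

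$$\Pi_0=\zeta^++(1-\|\zeta^+\|)\delta_1,\qquad\Pi_1=\zeta^-+\xi\delta_0+(1-\|\zeta^+\|)\delta_1.$$

All the assertions follow, since $\|\zeta^+\|\leq\|\tau^+\|=1/2$. ∎

**Proposition 4.** *Assume (A1) and that the noises are not compatible. With $\gamma$ as in Lemma 2, $N(k,\gamma/1000)\geq ck/\log k$ for large $k$.*

**Proof.** *Step 1: construction.* Let $L$ be a large integer, fixed below independently of $k$. Put

$$J=\lfloor k/L\rfloor,\quad I_j=[(j-1)L,jL),\quad I=[0,JL),\quad D=\lceil2\log k\rceil.$$

Draw $t_1,\dots,t_J$ independently from $\Pi_0$ or from $\Pi_1$, and define

$$S=\sum_jt_j1_{I_j},\qquad p=(S-m)1_I,\qquad p_i=(S+a_i-m)1_I.$$

Under $\Pi_0$ we have $p\geq1/2$ on $I$. The null law will be $p/\|p\|$.

The $p_i$ are nonnegative under both priors. The alternative will be $P_i=p_i/\|p_i\|$, under $\Pi_1$. Since $t_j\leq D^2$, Chebyshev's inequality shows that under $\Pi_1$, with probability tending to 1,

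$$|I|/2\leq\|p_i\|\leq3|I|\ \text{ for all }i,\qquad\#\{j:t_j=0\}\geq J/25. \tag{10}$$

*Step 2: the alternatives are far from $H_0$.* Assume (10). Let $\chi_j(y)$ be $1/L$ times the distance from $y$ to the complement of the real interval $[(j-1)L,jL]$, and let $\chi=\sum_{j:t_j=0}\chi_j$. This function is $1/L$-Lipschitz and takes values in $[0,1]$. In particular,

$$|\mathbb E(\chi f_i)(y+Z_i)-\chi(y)v_i(y)|\leq\mathbb E|Z_i|/L\quad\text{for all }y.$$

For $R\geq0$ put $\Gamma(R)=\sum_i\|(R-p_i)*\mu_i\|$. We claim that $\Gamma(R)\geq\gamma|I|/250$. We may suppose $\Gamma(R)\leq|I|$. Then $\|R\|\leq4|I|$ and $\|R-p_i\|\leq7|I|$. Integrating $\chi f_i$ against $(R-p_i)*\mu_i$ and summing over $i$ gives

$$\Gamma(R)\geq\int\chi v\,dR-\sum_i\int\chi v_ip_i\,dx-\frac{7b|I|}L.$$

The first term is nonnegative. Where $\chi>0$ we have $S=0$, so that

$$-\sum_iv_ip_i=g:=vm-\sum_iv_ia_i.$$

The function $g$ is almost periodic with mean $\gamma$. Approximating it uniformly by trigonometric polynomials shows that $L^{-1}\int\chi_jg\,dx\to\gamma/4$ as $L\to\infty$, uniformly in $j$. Fix $L$ so that these quantities exceed $\gamma/5$ and $7b/L\leq\gamma/250$. Then (10) gives

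$$\Gamma(R)\geq\frac J{25}\cdot\frac{\gamma L}5-\frac{\gamma|I|}{250}=\frac{\gamma|I|}{250},$$

as claimed.

Since $0\notin A_i$, we have $\|p_i\|-\|p_1\|=\int_I(a_i-a_1)\,dx=O(1)$. Normalizing the $p_i$ therefore gives $\Delta\geq\gamma/750-O(1/k)$, which exceeds $\gamma/1000$ for large $k$.

*Step 3: the samples are indistinguishable.* Put $\theta=1/(2e^2rLD)$. Given $(t_j)$, we observe $r$ independent Poisson processes. Consider the following three mixture laws for this observation.

| Law | Prior of the $t_j$ | Intensity of process $i$ |
|---|---|---|
| $\mathbb P_0$ | $\Pi_0$ | $\theta\,p*\mu_i$ |
| $\mathbb P_*$ | $\Pi_0$ | $\theta\,p_i*\mu_i$ |
| $\mathbb P_1$ | $\Pi_1$ | $\theta\,p_i*\mu_i$ |

We first compare $\mathbb P_0$ with $\mathbb P_*$. We have $p_i-p=a_i1_I$ and $a_i*\mu_i=0$. Hence

$$\big((a_i1_I)*\mu_i\big)(x)=\int a_i(x-z)\big(1_I(x-z)-1_I(x)\big)\mu_i(dz),$$

which has norm at most $\mathbb E|Z_i|$. Two Poisson processes can be coupled so that they differ with probability at most the $L^1$ distance between their intensities. Thus $\|\mathbb P_0-\mathbb P_*\|\leq2\theta b\to0$.

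Next, $\mathbb P_*$ and $\mathbb P_1$ are obtained by one and the same randomization from independent Poisson counts with means $x_j=r\theta Lt_j$. Give each point counted in block $j$ a uniform sample index $i$ and a uniform position in $I_j$, and add a copy of $Z_i$. Then superpose on sample $i$ an independent Poisson process with the fixed nonnegative intensity $\theta((a_i-m)1_I)*\mu_i$.

We have $x_j\leq x_0:=D/(2e^2)$, and the first $D$ moments of $x_j$ agree under the two priors. Expand the Poisson probabilities $e^{-x}x^l/l!$ in powers of $x$. The terms of degree at most $D$ cancel, so the two laws of one count are at distance at most

$$2\sum_{u>D}\frac{(2x_0)^u}{u!}\leq2\sum_{u>D}\Big(\frac{2ex_0}u\Big)^u\leq2e^{-D}.$$

Therefore $\|\mathbb P_*-\mathbb P_1\|\leq2Je^{-D}\to0$, and $\|\mathbb P_0-\mathbb P_1\|\to0$.

Suppose now that, for arbitrarily large $k$, a test satisfies the definition of $N(k,\gamma/1000)$ with $n\leq\theta|I|/4$. Under $\mathbb P_0$, and under $\mathbb P_1$ on the event (10), each process has total intensity at least $\theta|I|/2\to\infty$. It thus contains at least $n$ points with probability tending to 1. Apply the test to $n$ points chosen at random without replacement from each process. These points are independent draws from the normalized intensities.

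The rejection probability is then at most $1/3+o(1)$ under $\mathbb P_0$. By Step 2 it is at least $2/3-o(1)$ under $\mathbb P_1$. This contradicts $\|\mathbb P_0-\mathbb P_1\|\to0$. Since $\theta|I|\asymp k/\log k$, the proposition follows. ∎

**Remark 3.** The converse of Proposition 3 also holds. For incompatible noises, take all $t_j=0$ above. We have $\mathcal M[m]<0$, since otherwise $m=a_1=\dots=a_r$ and $\gamma=0$. Hence $\|p_i\|\asymp k$. Step 2 still gives $\Delta\geq\gamma/1000$, while $\rho=O(1/k)$. The matched laws then cannot be told apart with $o(k)$ observations, although this alternative is far from $H_0$.

## 4 Study of usual noises

**Two samples.** The criterion is easy to apply in the most common cases.

**Proposition 5.** *Let $r=2$.*

*(a) If $A_1\subset A_2$, in particular if $A_1$ is empty, the noises are compatible.*

*(b) If $A_1$ and $A_2$ are nonempty and disjoint, the noises are not compatible.*

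*(c) Uniform noises on $[0,p)$ and $[0,q)$, with $p,q$ integers when $\mathbb G=\mathbb Z$, are compatible if and only if $p/q$ or $q/p$ is an integer.*

**Proof.** For (a), take $c=a_1$.

For (b), take $a_i(x)=\cos(\alpha_ix)$ with $\alpha_i\in A_i$. Only $c=0$ is available, and (3) fails at $x=0$.

For (c), $\mathcal T(A_1)$ and $\mathcal T(A_2)$ consist of the trigonometric polynomials with mean zero and with period $p$ and $q$ respectively. An integer ratio falls under (a), and an irrational ratio under (b). In the remaining case, $p$ and $q$ have a greatest common divisor $g<\min(p,q)$, and the elements of $\mathcal T(A)$ have period $g$ and mean zero. Since $g$ is shorter than both periods, we can choose $a_1,a_2\geq1$ on $[0,g)$. Then (3) with $\eta=1/2$ would make $c$ positive over a full period, which is impossible. ∎

Infinitely divisible laws have no zeros. By (a), the four models simulated by Pommeret (2011), which have Gaussian or Poisson noises, are in the compatible case.

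By (b), a binomial noise with success probability $1/2$ is incompatible with a uniform noise on $3,5,7,\dots$ consecutive integers. On $\mathbb R$, the zero set for $cZ_1$ is $A_1/c$. If $A_1$ is nonempty and countable, it meets $A_1/c$ for only countably many $c>0$, and all other values of $c$ fall under (b). This applies to uniform, triangular and Epanechnikov errors.

**Three samples.** Let $Z_1,Z_2,Z_3$ be uniform on $\{0,15\}$, $\{0,10,20\}$ and $\{0,6,12,18,24\}$. All their zeros are multiples of $2\pi/30$. Identify a function of period 30 with a $2\times3\times5$ table, through the residues modulo 2, 3 and 5. Then $\mathcal T(A_i)$ consists of the tables whose sums in direction $i$ vanish.

Any two of these noises are compatible, although their zero sets are not nested. Take for instance the first two, and put $m=\min(a_1,a_2)$. In each $2\times3$ slice, the nonnegative tables $a_1-m$ and $a_2-m$ have the same total. Let $R$ be, in each slice, the independence table whose sums in direction $i$ are those of $a_i-m$, for $i=1,2$. Then $c=R+m$ has zero sums in both directions, and $c\geq m$.

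The three noises together are not compatible. The reason is the classical obstruction for cyclic margins (Vorob'ev, 1962). Let $\sigma$ equal $-1/4$ at $(0,0,0)$ and $(1,1,1)$, equal $1/4$ at the other six points of $\{0,1\}^3$, and vanish elsewhere. Its three two-way margins are nonnegative. They describe three binary variables that differ pairwise, so no nonnegative table has these margins.

Choose $R_i\geq0$ with the same sums as $\sigma$ in direction $i$, and put $a_i=R_i-\sigma$. If (3) held, $\sigma+c$ would have the margins of $\sigma$ and entries at least $-\eta$. Letting $\eta\to0$ gives a contradiction by compactness.

## 5 Illustration

Let $Z$ be uniform on $\{0,1\}$ and $W$ uniform on $\{0,1,2\}$. Under $H_0$ the common latent law satisfies

$$R(y)=3\,\mathbb P(U=y)-2\,\mathbb P(X=y-1). \tag{11}$$

The hypothesis therefore has two observable consequences. First, $X+W'$ and $U+Z'$ have the same law, where $W'$ and $Z'$ are independent copies of the noises. Second, the right side of (11) is nonnegative for every $y$. Matching the noises checks only the first.

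Let $k$ be a multiple of 6. Let $Y$ and $V$ take values in $\{0,\dots,k-1\}$ and be uniform within each residue class modulo 6, with the class probabilities of Table 1.

*Table 1. Probabilities of the residue classes modulo 6.*

| Residue | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| $Y$ | 0 | 0 | 1/3 | 0 | 2/3 | 0 |
| $V$ | 0 | 0 | 0 | 2/3 | 0 | 1/3 |
| $X$ | 0 | 0 | 1/6 | 1/6 | 1/3 | 1/3 |
| $U$ | 1/9 | 1/9 | 0 | 2/9 | 2/9 | 1/3 |
| $X+W'$ and $U+Z'$ | 2/9 | 1/9 | 1/18 | 1/9 | 2/9 | 5/18 |
| Right side of (11) | −1/3 | 1/3 | 0 | 1/3 | 1/3 | 1/3 |

The two matched laws differ only near 0 and $k$, so $\rho=O(1/k)$. The negative entry in the last row shows nevertheless that $\Delta\geq1/9$ for every such $k$.

A test aimed at this particular alternative would detect it with a bounded number of observations. The proof of Proposition 4 hides such negative values by adding a common random density to both populations. Deciding whether a fixed fraction of them remain then takes order $k/\log k$ observations.

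## 6 Discussion

With identical noises, the null hypothesis of model (1) is a system of linear equations between the observed laws. With different noises it also imposes inequalities, because the common latent law must be positive. Proposition 3 and Remark 3 show that the equations imply the inequalities in a stable way exactly when the noises are compatible. Theorem 1 gives the cost of testing the inequalities in all other cases.

Our results hold for fixed $\varepsilon$. We have not determined how the constants depend on $\varepsilon$ or on the noises, and they can be large when a characteristic function nearly vanishes. The test of Section 2.2 establishes the optimal order and has not been tuned for practical use.

Without (A2), Propositions 1, 2 and 4 still hold, so the sample size always lies between the orders $k^{2/3}$ and $k/\log k$. We do not know whether intermediate orders occur when the zeros accumulate. The same question is open for multivariate noises, whose zero sets are typically not discrete.
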